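# How Many Neighbors Are Enough? Parallel-Chain and Regional MCMC Without Diminishing Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for adaptive Markov chain Monte Carlo usually require the adaptation to die out. We show that when $K$ parallel chains share one kernel, their number can replace this requirement, up to a bias that vanishes as $K$ grows. The kernel may be chosen at every step by an arbitrary function of the past of all the chains.

Suppose the candidates are Metropolis–Hastings kernels whose proposal densities have Vapnik–Chervonenkis (VC) dimension $v$ and are dominated by a fixed multiple of one proposal density. If each kernel contracts total variation by the factor $1-1/\tau$, then at all large times the $K$ states agree with an independent sample from the target, except for an expected fraction $O(\sqrt{\tau v\log(K/v)/K})$ of them. A matching example shows that, for a fixed small accuracy, the worst-case number of chains needed has order exactly $\tau v\log\tau$. If the kernels only have absolute spectral gap $1/\tau$ and the start has a density, the bound holds almost surely for time averages of bounded functions, with the logarithm cubed.

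It follows that many chains protect a two-proposal regional sampler against every adaptation of its boundary, uniformly over targets and proposals with a given $\tau$, if and only if the class of regions has finite VC dimension. Without a spectral gap, two ergodic kernels can drive any number of chains to infinity.

**Keywords:** Adaptive Markov chain Monte Carlo, diminishing adaptation, parallel chains, regional adaptation, Vapnik–Chervonenkis dimension.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm has a family of kernels $P_\gamma$, each preserving a target $\pi$, and uses its own past to decide which one to apply next. The decision is correlated with the current state, so $\pi$ need not be preserved, even on a finite state space (Roberts and Rosenthal, 2007).

Since Haario et al. (2001), the standard remedy has been to make the adaptation fade. Successive kernels are required to become close (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Fort et al., 2011), or to be changed more and more rarely (Chimisov et al., 2018; Hofstadler and Rudolf, 2026). Such conditions must be checked for every new rule. They exclude rules that keep a short memory, or that refit a partition from scratch at every step.

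Craiu, Rosenthal and Yang (2009) introduced inter-chain adaptation (INCA), where $K$ chains pool their histories to tune one common kernel. They also introduced regional adaptation (RAPT), where the proposal varies between parts of the state space. Their ergodicity theorems assume a compact state space and rest on diminishing adaptation. The number of chains plays no part in the proofs.

Experience suggests that it should play a part. Robnik and Seljak (2026), for example, report that the bias from adapting across a large ensemble is typically too small to observe. Existing justifications for interaction that does not fade restrict the rule. Ensemble samplers update some chains using the current positions of the others (Gilks et al., 1994; Goodman and Weare, 2010; Hoffman and Sountsov, 2022). Mean-field analyses take the kernel to be a regular function of the empirical measure (Clarté et al., 2022).

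We ask how many chains make *every* rule safe, and we answer in terms of the mixing time and the VC dimension of the proposal family. We know of no earlier bound on the bias of MCMC under unrestricted shared adaptation. The results allow discontinuous dependence on the parameter, as with a moving regional boundary, and an unlimited running time.

Several ingredients are borrowed. For finite families, our starting point is the description-length argument of adaptive data analysis (Dwork et al., 2015), which has a counterpart in feedback control (Touchette and Lloyd, 2000). For infinite families we use the maximized-likelihood integral of Shtarkov (1987) and the error bound for consistent learners (Blumer et al., 1989). We also use the coupling inequality of Marton (1996) and the operator approach to Markov chain concentration (Lezaud, 1998). Our counterexamples follow the idea of the feedback ratchet of Cao et al. (2004).

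Section 2 defines the algorithms, and Section 3 measures the size of a proposal family. Section 4 contains the theorems and their proofs. Section 5 applies them to INCA and Mixed RAPT, and Section 6 lists open questions.

## 2 Inter-chain Adaptation With an Arbitrary Rule

A simple picture shows the danger. Take a target with two modes, and kernels that differ in the position of a small door through which chains pass quickly between them. For a fixed door, the two flows balance. A rule that always moves the door to the most crowded spot in the first mode pumps chains into the second. The pump works on random fluctuations, which are relatively small when $K$ is large. However, its effect accumulates for as long as the sampler needs to restore the balance.

To state the general problem, let $\pi$ be a probability measure on a standard Borel space $\mathcal S$. Let $\{P_\gamma:\gamma\in\mathcal Y\}$ be a measurable family of $\pi$-invariant kernels, and write $X_n=(X_n^1,\dots,X_n^K)$ for the states of the chains at time $n$.

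We say that the chains follow a *shared rule* if $X_n$ and $\Gamma_n\in\mathcal Y$ are adapted to a filtration $(\mathcal F_n)$ and

$$
\mathbf P(X_{n+1}\in dy\mid\mathcal F_n)=P_{\Gamma_n}^{\otimes K}(X_n,dy):=\prod_{k=1}^K P_{\Gamma_n}(X_n^k,dy_k). \tag{1}
$$

This is the joint kernel of INCA. We assume nothing else about $\Gamma_n$. It may depend on all past states and proposals, on outside randomness, and on complete knowledge of $\pi$.

We measure accuracy in two ways. The first is

$$
D_n=\inf \mathbf E\,\#\{k:X_n^k\ne Y^k\},
$$

where the infimum is over couplings of $X_n$ with $Y\sim\pi^K$. Thus $D_n$ is the expected number of states that must be replaced to obtain an exact independent sample. In particular,

$$
\frac1K\sum_k\sup_A|\mathbf P(X_n^k\in A)-\pi(A)|\le \frac{D_n}{K}.
$$

The second uses the time averages $\bar f_n^{\,k}=n^{-1}\sum_{t=0}^{n-1}f(X_t^k)$.

## 3 Regional Adaptation and the Size of a Proposal Family

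The simplest regional sampler has two proposal densities $q_0,q_1$ and a class $\mathcal R$ of candidate regions. For $R\in\mathcal R$ it runs the Metropolis–Hastings algorithm with

$$
q_R(x,y)=1_R(x)\,q_1(x,y)+1_{R^c}(x)\,q_0(x,y). \tag{2}
$$

If $\mathcal R$ is rich enough, the choice of $R$ gives each chain its own instruction, and sharing a kernel restricts nothing. We therefore limit the family by one of two conditions.

**(C1)** The family consists of $m$ kernels, not necessarily reversible.

**(C2)** The target has a density $\pi(x)$ with respect to a $\sigma$-finite measure $\lambda$, and $P_\gamma$ is the Metropolis–Hastings kernel with proposal density $q_\gamma$. There are a proposal density $\bar q$ and a constant $B$ with $q_\gamma\le B\bar q$ for all $\gamma$. The subgraphs $\{(x,y,h):h<q_\gamma(x,y)\}$ have VC dimension at most $v$, an integer with $1\le v\le K/2$.

The VC dimension of a class of sets is the largest size of a finite set that it *shatters*, that is, from which it cuts out every subset.

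Under (C2) we take $\mathcal S=\{\pi>0\}$ and reject proposals outside $\mathcal S$. For measurability, we assume that there is a countable $\mathcal Y_0\subset\mathcal Y$ whose densities approximate each $q_\gamma$ arbitrarily well on any finite set of pairs. We assume the same of the families (2). These satisfy (C2) with $B=2$ and with $v$ equal to the VC dimension of $\mathcal R$.

### 3.1 Records and Relays

Under (C2), a move from $x$ can be made as follows. Draw $(y,h)$ uniformly from $\{0<h<q_\gamma(x,y)\}$. If $\pi(x)h<\pi(y)q_\gamma(y,x)$, move to $y$ and set $a=1$. Otherwise stay at $x$ and set $a=0$.

Call $z=(x,y,h,a)$ the *record* of the move, and let $A_\gamma$ be the set of records that $\gamma$ can produce. We use three facts.

**(R1)** Given $x$, the record has density $1_{A_\gamma}$ with respect to the product of $\lambda(dy)$, $dh$ and counting measure.

**(R2)** Each $\gamma$ classifies a triple $(x,y,h)$ as impossible, accepted or rejected. On $N\ge v$ triples, at most $(2eN/v)^v$ classifications occur. Indeed, the classification of a triple is determined by two subgraph memberships, and the lemma of Sauer (1972) allows at most $(2eN/v)^v$ subsets of $2N$ points.

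**(R3)** For fixed $\gamma$ and starting states, almost every vector of records in $A_\gamma^K$ lies in $A_{\gamma'}^K$ for some $\gamma'\in\mathcal Y_0$. This holds because the defining inequalities are almost surely strict.

Our main tool for time averages is a fictitious sampler in which each chain learns the kernel by watching its neighbors. A *relay* is a kernel $M$ on $\mathcal S^K$ of the following form.

1. Draw an ordering of the chains and an auxiliary variable, independently of the current states.
2. Move the chains one at a time, in that order. Each uses a kernel $(1-\eta)P_\gamma+\eta Q$, where $\eta\in[0,1/2]$ and the $\pi$-invariant kernel $Q$ are fixed. The parameter $\gamma$ depends only on the auxiliary variable and the records of the chains that have already moved.

In a relay, the kernel of a chain never depends on that chain's own state. We will construct a single relay that dominates all the kernels $P_\gamma^{\otimes K}$, up to a factor that is subexponential in $K$.

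## 4 Theoretical Results

We first assume a uniform mixing condition.

**(A1)** There is an integer $\tau\ge1$ such that $\sup_A|P_\gamma(x,A)-P_\gamma(x',A)|\le1-1/\tau$ for all $\gamma,x,x'$.

This follows from a minorization $P_\gamma(x,\cdot)\ge\pi/\tau$, which is what Craiu et al. (2009, Lemma 4.1) derive from compactness.

**Theorem 4.1.** *Assume (A1). Put $H=\log m$ under (C1), and $H=4v\log(2eBK/v)$ under (C2). Then for every shared rule, every initial distribution and every $n$,*

$$
\frac{D_n}{K}\le e^{-\lfloor n/\tau\rfloor}+2\sqrt{\frac{\tau H}{K}}.
$$

Random walk samplers on unbounded spaces generally fail (A1), so we next assume only a spectral gap. To include multimodal targets, fix a decomposition $\pi=\sum_{i=1}^r w_i\pi_i$ into probability measures, with $r=1$ as the basic case. Write $\|\cdot\|$ for the $L^2(\pi)$ norm, and put $\mathcal V(u)=\sum_iw_i\mathrm{Var}_{\pi_i}(u)$.

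**(A2)** There is $\tau\ge1$ such that $\mathcal V(P_\gamma g)\le\tau(\|g\|^2-\|P_\gamma g\|^2)$ for all $\gamma$ and all $g\in L^2(\pi)$.

For $r=1$, condition (A2) holds if each $P_\gamma$ has norm at most $1-1/\tau$ on centered functions. For general $r$, it holds if each $P_\gamma$ is reversible and positive semidefinite and satisfies

$$
\mathcal V(u)\le\tau\langle u,(I-P_\gamma)u\rangle\quad\text{for all }u. \tag{3}
$$

To see this, take $u=P_\gamma g$ and use $t^2(1-t)\le1-t^2$ on $[0,1]$. Condition (3) requires mixing only within the components.

**Theorem 4.2.** *Assume (A2). Put $H=\log m$ under (C1), and $H=5v\log^2(2eK/v)\log(2BK/v)$ under (C2). Let $X_0$ have a density $\varphi$ with respect to $\pi^K$. Let $|f|\le1$ and $\pi_i(f)=0$ for all $i$. Then for every shared rule, every unit vector $a\in\mathbf R^K$ and all $\epsilon,L>0$,*

$$
\mathbf P\Big(\Big|\sum_ka_k\bar f_n^{\,k}\Big|\ge\epsilon,\ \varphi(X_0)\le L\Big)\le2L\exp\Big\{-n\Big(\frac{\epsilon^2}{40\tau}-H\Big)\Big\}. \tag{4}
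$$

*Consequently, with probability one,*

$$
\limsup_{n\to\infty}\sum_{k=1}^K(\bar f_n^{\,k})^2\le40\tau H,
\qquad
\limsup_{n\to\infty}\Big|\frac1K\sum_{k=1}^K\bar f_n^{\,k}\Big|\le\sqrt{\frac{40\tau H}{K}}. \tag{5}
$$

The first bound in (5) limits the *total* squared error that a rule can distribute among the chains. Under (C1), this total does not depend on $K$.

For $r=1$, the theorem covers every bounded function after centering and scaling. If the $\pi_i$ are the conditional laws on the cells $\mathcal S_i$ of a partition, it covers $1_{\mathcal S_i}(g-\pi_i(g))$ for $0\le g\le1$. Inference within modes is then protected however rarely the chains move between them.

The next result gives lower bounds within the regional family (2).

**Theorem 4.3.** *There is a universal $c>0$ with the following property. For all integers $\tau\ge2$ and $K\ge1$, and in each case below, there are a target, a family (2) satisfying (A1) and (A2) with $r=1$, a shared rule started from $\pi^K$, and a set $E$ such that*

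$$
\liminf_{n\to\infty}\frac1{nK}\sum_{t<n}\sum_{k\le K}\mathbf P(X_t^k\in E)-\pi(E)\ge c\min\Big\{1,\sqrt{\frac{\tau H}{K}}\Big\}.
$$

*(i) At most $m$ regions are used, for any given $m\ge3$, and $H=\log m$.*

*(ii) The regions come from any given class that shatters $v\ge4$ points, and $H=v$.*

*(iii) The regions are unions of at most $v/2$ intervals of the line, for any given $v\ge4$, and $H=v\log\tau$.*

The class in (iii) has VC dimension at most $v$. Hence, in the worst case over families satisfying (A1) and (C2) with $B=2$, the number of chains needed to guarantee a small bias $\epsilon$ lies between

$$
c\,\frac{\tau v\log\tau}{\epsilon^2}\qquad\text{and}\qquad C\,\frac{\tau v\log(\tau/\epsilon)}{\epsilon^2},
$$

for universal constants $c,C>0$. For finite families, the rate $\sqrt{\tau\log m/K}$ is sharp up to a constant.

Case (ii) gives a characterization. Fix $\tau\ge2$ and a class $\mathcal R$. Consider the worst asymptotic bias of (2) over all shared rules, and over all targets and proposals satisfying (A1). *This bias tends to zero as $K\to\infty$ if and only if $\mathcal R$ has finite VC dimension.* The same holds for time averages under (A2) with $r=1$, from starts with a density.

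Finally, the spectral gap cannot be replaced by ergodicity alone.

**Theorem 4.4.** *Let $\pi(x)\propto x^{-2}$ on $\{1,2,\dots\}$. There are two irreducible, aperiodic Metropolis kernels for $\pi$ such that, for every $K$, some shared rule gives $\min_kX_n^k\to\infty$ almost surely from every start.*

### 4.1 Theorem Proofs

We begin by bounding how much one adaptive step can raise the joint density.

**Lemma 4.1.** *Let $H$ be as in Theorem 4.1. Under any shared rule, if the law of $X_n$ is at most $L\pi^K$, then the law of $X_{n+1}$ is at most $Le^H\pi^K$.*

*Proof.* It suffices to find a nonnegative kernel $M^*$ with $P_\gamma^{\otimes K}\le M^*$ for all $\gamma$ and $\pi^KM^*\le e^H\pi^K$. Under (C1), take $M^*=\sum_\gamma P_\gamma^{\otimes K}$.

Under (C2), let $\mathcal A=\bigcup_{\gamma\in\mathcal Y_0}A_\gamma^K$. Give the record vectors starting from $x\in\mathcal S^K$ the measure with density $1_{\mathcal A}$. Let $S(x)$ be its total mass, and let $M^*(x,\cdot)$ be its image under the map to the new states. By (R1) and (R3), $P_\gamma^{\otimes K}\le M^*$.

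Consider the involution that fixes rejected records and sends an accepted record $(x,y,h,1)$ to $(y,x,h\pi(x)/\pi(y),1)$. It exchanges old and new states. It preserves each $A_\gamma$ and the measure $\pi(x)\lambda(dx)\lambda(dy)\,dh$, as one sees by using $\pi(x)h$ as a coordinate. Therefore

$$
\pi^KM^*(dx)=S(x)\,\pi^K(dx),
$$

and it remains to show that $S(x)\le e^H$.

For each $k$, draw $s$ independent points $(y,h)$ uniformly under the graph of $B\bar q(x_k,\cdot)$. Let $s_k(\gamma)$ count those under the graph of $q_\gamma(x_k,\cdot)$. Its mean is $s/B$.

Count the ways to select one point and one value of $a$ for each $k$ so that the resulting vector lies in $\mathcal A$. The expected count is $(s/B)^KS(x)$. By (R2), there are at most $N=(2esK/v)^v$ classifications of the $sK$ points, and each contributes $\prod_ks_k(\gamma)$ selections. Using $t\le e^{t-1}$, we obtain

$$
S(x)\le N\,\mathbf E\max_{\gamma\in\mathcal Y_0}\prod_k\frac{Bs_k(\gamma)}s
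\le N\,\mathbf E\exp\Big\{\frac Bs\max_{\gamma\in\mathcal Y_0}\sum_k\Big(s_k(\gamma)-\frac sB\Big)\Big\}.
$$

The inner sum consists of $sK$ independent centered indicators. By symmetrization, we may replace it by twice the sum of the indicators multiplied by independent random signs. Given the points, there are at most $N$ such signed sums. Since $\cosh t\le e^{t^2/2}$, this gives

$$
S(x)\le N^2\exp(2B^2K/s).
$$

Taking $s=\lceil B^2K/v\rceil\le2B^2K/v$ yields $\log S(x)\le4v\log(2eBK/v)$. $\square$

*Proof of Theorem 4.1.* Couple $X_n$ optimally with $Y_n\sim\pi^K$, using extra independent randomness. For the next $\tau$ steps, move $Y$ with the kernels chosen for $X$. Couple the moves of each pair $(X^k,Y^k)$ maximally, and independently over $k$.

Equal pairs stay equal. By (A1), an unequal pair remains unequal at each step with probability at most $1-1/\tau$. The expected number of unequal pairs at time $n+\tau$ is thus at most $D_n/e$.

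The process $Y$ follows a shared rule in the enlarged filtration. By Lemma 4.1, the law of $Y_{n+\tau}$ is at most $e^{\tau H}\pi^K$, so its relative entropy with respect to $\pi^K$ is at most $\tau H$. Marton's inequality states that a law of relative entropy $\Delta$ can be coupled with the product measure $\pi^K$ so that at most $\sqrt{K\Delta/2}$ coordinates differ in expectation. Hence

$$
D_{n+\tau}\le D_n/e+\sqrt{K\tau H/2}.
$$

Iterate this inequality, starting from $D_{n\bmod\tau}\le K$. $\square$

For Theorem 4.2 we need a dominating kernel that inherits the mixing of the $P_\gamma$. A relay has this property.

**Lemma 4.2.** *Let $H$ be as in Theorem 4.2. There is a relay $M$ such that*

$$
P_\gamma^{\otimes K}(x,\cdot)\le e^HM(x,\cdot)\qquad\text{for all }\gamma\text{ and }x. \tag{6}
$$

*Proof.* Under (C1), choose $\gamma$ uniformly and use it for all the chains, with $\eta=0$.

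Under (C2), define $Q$ as follows. Draw $(y,h)$ uniformly under the graph of $B\bar q(x,\cdot)$. Accept with probability $1/2$ if $\pi(x)h<\pi(y)B\bar q(y,x)$, and reject otherwise. This is the lazy Metropolis–Hastings kernel for $\bar q$, so it preserves $\pi$. Its record density is at least $1/(2B)$ on every $A_\gamma$.

Order the chains uniformly at random, put $\eta=v/K$, and enumerate $\mathcal Y_0$. After $j$ chains have moved, let $\gamma_j$ be the first member of $\mathcal Y_0$ such that $A_{\gamma_j}$ contains all $j$ records. Use a fixed default if there is none. The next chain moves by $(1-\eta)P_{\gamma_j}+\eta Q$.

Fix $\gamma$, $x$ and a record vector in $A_\gamma^K$ outside the null set of (R3). Its density under $P_\gamma^{\otimes K}$ is one. We bound its density under the relay from below. From now on, only the ordering is random.

Call position $j+1$ a *miss* if its record is outside $A_{\gamma_j}$, and let $W$ be the number of misses. A miss contributes a factor of at least $\eta/(2B)$ to the density, and any other position contributes at least $1-\eta$. By Jensen's inequality, the density is at least

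$$
\mathbf E\Big[(1-\eta)^K\Big(\frac\eta{2B}\Big)^W\Big]\ge\exp\Big\{-2v-\mathbf EW\,\log\frac{2BK}v\Big\}. \tag{7}
$$

Put $\Lambda=\log(2eK/v)$. By (R2), the sets $A_{\gamma'}$ cut out at most $e^{v\Lambda}$ subsets of our $K$ records. A subset that omits at least $t$ records contains the first $j$ with probability at most $(1-j/K)^t\le e^{-jt/K}$.

Let $T_j$ count the records outside $A_{\gamma_j}$. By (R3) the default is never used, so $A_{\gamma_j}$ contains the first $j$ records. A union bound and integration give, for $j\ge1$,

$$
\mathbf P(T_j\ge t)\le e^{v\Lambda-jt/K},\qquad \mathbf ET_j\le\frac Kj(v\Lambda+1).
$$

The next record is uniform among the remaining $K-j$. Its probability of being a miss is therefore at most

$$
(v\Lambda+1)\Big(\frac1j+\frac1{K-j}\Big).
$$

Use this bound for $v\le j\le K-v$, and the bound one otherwise. Since $\Lambda>2$,

$$
\mathbf EW\le2v+2(v\Lambda+1)\Lambda\le4v\Lambda^2.
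$$

The right side of (7) is thus at least $e^{-H}$. Mapping records to new states proves (6). $\square$

**Lemma 4.3.** *Assume (A2), and let $f$ be as in Theorem 4.2. For $b\in\mathbf R^K$, put $F(x)=\sum_kb_kf(x_k)$. For every relay $M$, the operator $G\mapsto e^FMG$ has norm at most $\exp(10\tau|b|^2)$ on $L^2(\pi^K)$.*

*Proof.* First consider one chain. Let $P=P_\gamma$ and $T=(1-\eta)P+\eta Q$. Take $\|g\|=1$ and $u=Tg$. Since $Q$ is a contraction,

$$
1-\|u\|^2\ge(1-\eta)(1-\|Pg\|^2)+\eta(1-\eta)\|Pg-Qg\|^2.
$$

The seminorm $\sqrt{\mathcal V}$ is bounded by $\|\cdot\|$. Using (A2) and $\eta\le1/2$, we get

$$
\mathcal V(u)\le2\mathcal V(Pg)+2\eta^2\|Pg-Qg\|^2\le4\tau(1-\|u\|^2).
$$

Because $\pi_i(f)=0$, we have $\pi_i(fu^2)=\pi_i\big(f\,(u-\pi_iu)(u+\pi_iu)\big)$. Cauchy–Schwarz, first within each component and then over $i$, gives $|\pi(fu^2)|\le2\sqrt{\mathcal V(u)}$.

For $|\beta|\le1/2$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ now yields

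$$
\pi(e^{2\beta f}u^2)\le1-\frac{\mathcal V(u)}{4\tau}+4|\beta|\sqrt{\mathcal V(u)}+4\beta^2\le1+20\tau\beta^2.
$$

For $|\beta|>1/2$, the left side is at most $e^{2|\beta|}\le e^{4\beta^2}$. In both cases,

$$
\|e^{\beta f}Tg\|\le e^{10\tau\beta^2}\|g\|. \tag{8}
$$

Now condition on the ordering and the auxiliary variable, and number the chains in that order. Let $X\sim\pi^K$, and let $Y$ be the result of the relay. For nonnegative $U,G\in L^2(\pi^K)$, let $U_j,G_j$ denote their $L^2$ norms in the last $K-j$ coordinates, viewed as functions of the first $j$. Put

$$
J_j=\mathbf E\Big[U_j(X^1,\dots,X^j)\,e^{\sum_{k\le j}b_kf(X^k)}\,G_j(Y^1,\dots,Y^j)\Big].
$$

Given the moves of the first $j-1$ chains, $X^j$ has law $\pi$ and its kernel is fixed. So (8) and Cauchy–Schwarz give $J_j\le e^{10\tau b_j^2}J_{j-1}$. Here $J_0$ is the product of the norms of $U$ and $G$. Averaging $J_K$ over the ordering and the auxiliary variable gives $\langle U,e^FMG\rangle$, which proves the lemma. $\square$

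*Proof of Theorem 4.2.* Let $F(x)=\theta\sum_ka_kf(x_k)$. By (1), (6) and backward induction on time,

$$
\mathbf E\Big[\exp\sum_{t<n}F(X_t)\,\Big|\,\mathcal F_0\Big]\le e^{nH}\big((e^FM)^n1\big)(X_0).
$$

Integrate over $\{\varphi(X_0)\le L\}$. By Lemma 4.3, the result is at most $L\exp(nH+10n\tau\theta^2)$. Markov's inequality with $\theta=\pm\epsilon/(20\tau)$ gives (4).

If $\epsilon^2>40\tau H$, the bound (4) is summable in $n$. Apply the Borel–Cantelli lemma for all integers $L$, all such rational $\epsilon$, and all $a$ in a countable dense subset of the unit sphere. Compactness of the sphere gives the first bound in (5). The second follows by Cauchy–Schwarz. $\square$

This proof used (C1) or (C2) only through (6), a fact we use in Section 5.1.

The lower bounds need an estimate for the most crowded of several cells.

**Lemma 4.4.** *Throw $N$ independent points, each falling in each of $\ell\ge2$ disjoint cells with probability $p$. Let $Z_1,\dots,Z_\ell$ be the counts, and put $\mu=Np$ and $g(N)=\mathbf E\max_jZ_j/\mu-1$. Then $g$ is nonincreasing, and*

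$$
g(N)\ge c\min\{1,\sqrt{(\log\ell)/\mu}\}
$$

*for a universal $c>0$.*

*Proof.* The empirical frequencies of $N+1$ points are the average of their leave-one-out versions. Convexity of the maximum therefore gives monotonicity. So it suffices to prove $\mathbf E\max_jZ_j-\mu\ge c\sqrt{\mu\log\ell}$ when $\mu\ge\max(1,\log\ell)$.

The variable $Z_1-Z_2$ has second moment $2\mu$ and fourth moment at most $14\mu^2$. Hölder's inequality gives

$$
\mathbf E\max_jZ_j-\mu\ge\tfrac12\mathbf E|Z_1-Z_2|\ge\tfrac13\sqrt\mu.
$$

This settles the case where $\ell$ is below any fixed constant.

For large $\ell$, let $z=\lceil\mu+\frac12\sqrt{\mu\log\ell}\,\rceil$. Slud (1977) shows that if $p\le1/4$ and $\mu\le z\le N$, then

$$
\mathbf P(Z_1\ge z)\ge1-\Phi\Big(\frac{z-\mu}{\sqrt{\mu(1-p)}}\Big),
$$

where $\Phi$ is the standard normal distribution function. For large $\ell$, the right side is at least $1-\Phi(\sqrt{\log\ell})\ge1/\ell$. Mallows (1968) gives $\mathbf P(\max_jZ_j<z)\le\prod_j\mathbf P(Z_j<z)$, which is then at most $1/2$. Hence

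$$
\mathbf E\max_jZ_j-\mu\ge\tfrac14\sqrt{\mu\log\ell}-\mathbf E(\mu-Z_1)_+\ge\tfrac14\sqrt{\mu\log\ell}-\sqrt\mu,
$$

which is enough for large $\ell$. $\square$

*Proof of Theorem 4.3.* Let $\mathcal S$ be the disjoint union of two modes $E_0,E_1$, each of $\lambda$-measure one. Put $\pi=\lambda/2$ and $\delta=1/\tau$. Take $q_1\equiv1/2$, and let $q_0(x,y)$ equal $1-\delta/2$ within a mode and $\delta/2$ between modes.

For any region $R$, accepted moves have density $\min\{q_R(x,y),q_R(y,x)\}\ge\delta/2$. Thus $P_R(x,\cdot)\ge\delta\pi$, which gives both (A1) and (A2).

Inside $E_0$, choose $u$ rows of $\ell$ disjoint cells, each of $\lambda$-measure $\delta/u$, where $2\le\ell\le\tau$. The rule alternates between two actions.

- At even times, use $R=\emptyset$. Every proposal is accepted. Given their new modes, the chains are then independent and uniform within those modes.
- At odd times, choose a most crowded cell in each row. Let $A$ be the union of these cells, so that $\lambda(A)=\delta$, and use $R=E_1\cup A$.

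Let $N_t$ count the chains in $E_0$, let $N_t(A)$ count those in $A$, and put $b_t=1-2\mathbf EN_t/K$. Then $b_0=0$, and $b_{t+1}=(1-\delta)b_t$ for even $t$.

At odd times, a chain at $x\in E_0$ changes mode with probability $\delta/2+(1-\delta)1_A(x)/2$. A chain in $E_1$ does so with probability $\delta/2+(1-\delta)\delta/2$. Therefore

$$
b_{t+1}=(1-\delta)^2b_t+\frac{1-\delta}K\,\mathbf E\big[N_t(A)-\delta N_t\big].
$$

Apply Lemma 4.4 to each row with $p=\delta/u$, and write $g=g(K)$. By monotonicity, the last expectation is at least $\delta g\,\mathbf EN_t=\delta gK(1-b_t)/2$. Hence $b_t\ge0$ for all $t$, and

$$
b_{t+1}-b_t\ge-2\delta b_t+1_{\{t\text{ odd}\}}\frac{\delta g}4(1-b_t).
$$

Averaging over $t<n$, and using that $b_n$ is bounded, gives

$$
\liminf_{n\to\infty}\frac1n\sum_{t<n}b_t\ge\frac g{16+2g}\ge c\min\Big\{1,\sqrt{\frac{\tau u\log\ell}K}\Big\}.
$$

The bias for $E=E_1$ at time $t$ is $b_t/2$. It remains to choose the cells.

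For (i), take $\ell=2$ and $u=\lfloor\log_2(m-1)\rfloor$. The rule uses $2^u+1\le m$ regions.

For (ii), take $\ell=2$ and $u=\lfloor v/2\rfloor-1$. Put $\lambda$ on $2u+2$ shattered points: one for each cell, one for the rest of $E_0$, and one for $E_1$. The class cuts out every region that the rule needs.

For (iii), take $E_0=[0,1)$, $E_1=[1,2)$, $\ell=\tau$ and $u=\lfloor v/2\rfloor-1$, with intervals as cells. $\square$

*Proof of Theorem 4.4.* For $\gamma\in\{0,1\}$, let $P_\gamma$ propose crossing the edge $\{x,x+1\}$, from either end, with probability $1/3$ if $x\equiv\gamma\pmod 2$ and $1/6$ otherwise. It holds with the remaining probability and uses the Metropolis acceptance rule. Let $\Gamma_n$ be the majority parity of the chains, with ties broken by a fair coin.

Ignore the boundary and rejections for a moment. Each chain then moves with probability $1/2$, so given $\mathcal F_n$ the parities at time $n+1$ are independent and fair. A chain has drift $1/6$ if its parity is the selected one, and $-1/6$ otherwise. With independent random signs $\sigma_j$, we would thus have

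$$
\mathbf E[X_{n+2}^k-X_{n+1}^k\mid\mathcal F_n]=\frac{\mathbf E|\sigma_1+\dots+\sigma_K|}{6K}=:2b>0.
$$

A proposal from $x$ is rejected with probability at most $2/x$. So there is an integer $L$ such that the true conditional expectation is at least $b$ whenever $\min_kX_n^k\ge L$.

Let $\xi_n^k$ be $X_{n+2}^k-X_{n+1}^k$ minus its conditional expectation given $\mathcal F_n$. These variables are bounded martingale differences along even $n$, and also along odd $n$. By Azuma's inequality and a union bound, there is an integer $L'$ such that, for any $s$, the event

$$
\sum_{n=s}^{s+t-1}\xi_n^k\ge-L'-\frac{bt}2\quad\text{for all }t\text{ and }k
$$

has conditional probability at least $1/2$ given $\mathcal F_s$. If $\min_kX_s^k\ge L+L'+1$, induction on this event gives $X_{s+t+1}^k\ge L+bt/2$ for all $t$ and $k$.

From any state, all chains move upward $L+L'$ times in succession with probability at least $24^{-K(L+L')}$. The conditional probability that all chains escape to infinity, given $\mathcal F_n$, is therefore bounded away from zero. By Lévy's zero–one law, they escape almost surely. $\square$

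## 5 Examples

Write $n(z;\Sigma)$ for the centered Gaussian density, and let $\mathbb M(c_1,c_2)$ be the set of matrices with $c_1\mathbf I\le\Sigma\le c_2\mathbf I$. The function

$$
\min\{\pi(x),\pi(y)\}\,n(y-x;\Sigma) \tag{9}
$$

is a product of positive semidefinite kernels, and so is positive semidefinite. It follows that the Gaussian random walk Metropolis operator $P_\Sigma$ is positive semidefinite.

### 5.1 INCA With Arbitrary Covariance Updates

Let $\pi=\sum_iw_i\pi_i$ on $\mathbf R^d$, where each $-\log\pi_i$ has Hessian between $a\mathbf I$ and $b\mathbf I$, with $a>0$. The means and weights are unrestricted. This includes the Gaussian mixture used to motivate INCA in Craiu et al. (2009).

**Corollary 5.1.** *Let any shared rule choose the proposal covariance from $\mathbb M(c_1/d,c_2/d)$, and let $X_0$ have a density. If $0\le f\le1$ has the same mean under every $\pi_i$, then almost surely*

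$$
\limsup_{n\to\infty}\Big|\frac1K\sum_k\bar f_n^{\,k}-\pi(f)\Big|\le C\sqrt{\frac{d^3\log(2Kd)}K},
$$

*where $C$ depends only on $a,b,c_1,c_2$. For a single component, this covers every $f$ with values in $[0,1]$.*

*Proof.* Andrieu et al. (2024, Theorem 1) treat potentials with Hessian between $a'\mathbf I$ and $b'\mathbf I$, and proposal covariance $\varsigma^2\mathbf I/(b'd)$. They show that the spectral gap is at least $c\,\varsigma^2e^{-2\varsigma^2}a'/(b'd)$ for a universal $c>0$. After a linear change of variables, this gives a gap of at least $1/(Cd)$ for each $\pi_i$ and each $\Sigma\in\mathbb M(c_1/d,2c_2/d)$. Since

$$
\min\{\pi(x),\pi(y)\}\ge\sum_iw_i\min\{\pi_i(x),\pi_i(y)\},
$$

condition (3), and hence (A2), holds on this enlarged family with $\tau=Cd$.

Put $\epsilon=1/(Kd)$. Take an operator-norm net of $\mathbb M(c_1/d,c_2/d)$ with mesh $\epsilon c_1/(2d)$ and at most $(5Kdc_2/c_1)^{d(d+1)/2}$ elements. Add $\epsilon c_1\mathbf I/(2d)$ to each element. Every admissible $\Sigma$ then has a net element $\Sigma'$ with $\Sigma\le\Sigma'\le(1+\epsilon)\Sigma$.

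It follows that $n(\cdot;\Sigma)\le(1+\epsilon)^{d/2}n(\cdot;\Sigma')$. The acceptance probability does not depend on $\Sigma$, so the same inequality holds between $P_\Sigma$ and $P_{\Sigma'}$. Hence $P_\Sigma^{\otimes K}\le e^{1/2}P_{\Sigma'}^{\otimes K}$.

Choosing a net element uniformly gives a relay satisfying (6) with $H\le Cd^2\log(2Kd)$. The proof of Theorem 4.2 now applies. $\square$

### 5.2 Mixed RAPT With a Moving Boundary

The Mixed RAPT proposal is

$$
q_\gamma(x,y)=(1-\beta)\sum_{i,j=1}^21_{\mathcal S_i}(x)\lambda_j^{(i)}n(y-x;\Sigma_j)+\beta\,n(y-x;\Sigma_0),
$$

with $\beta>0$ fixed. We let the rule choose the mixture weights, the three covariances in $\mathbb M(c_1,c_2)$, and the region $\mathcal S_1=\mathcal S_2^c$. The region may be any set on which a quadratic polynomial is positive. This includes boundaries obtained by comparing two fitted Gaussian densities.

**Corollary 5.2.** *Suppose random walk Metropolis for $\pi$ with covariance $c_1\mathbf I$ has spectral gap $g>0$, and $X_0$ has a density with respect to $\pi^K$. Then for every shared rule for Mixed RAPT, every $0\le f\le1$ and every $K\ge2$, almost surely*

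$$
\limsup_{n\to\infty}\Big|\frac1K\sum_k\bar f_n^{\,k}-\pi(f)\Big|\le C\sqrt{\frac{\log^3K}K},
$$

*where $C$ depends only on $d,\beta,c_2/c_1$ and $g$.*

*Proof.* Put $B=(c_2/c_1)^{d/2}$. Then

$$
\frac\beta B\,n(y-x;c_1\mathbf I)\le q_\gamma(x,y)\le B\,n(y-x;c_2\mathbf I).
$$

A class of sets with $p$ real parameters, whose membership test uses $t$ arithmetic operations, comparisons and exponentials, has VC dimension $O(t^2p^2)$ (Anthony and Bartlett, 1999, Theorem 8.14). So (C2) holds for $K\ge2v$, with $v$ polynomial in $d$. Smaller values of $K$ are absorbed in $C$.

For centered $u$, reversibility gives

$$
\langle u,(I\mp P_\gamma)u\rangle\ge\frac\beta{2B}\iint(u(x)\mp u(y))^2\min\{\pi(x),\pi(y)\}\,n(y-x;c_1\mathbf I)\,dx\,dy.
$$

With the minus sign, the right side is at least $(\beta g/B)\|u\|^2$. With the plus sign it is no smaller, because (9) is positive semidefinite. Thus (A2) holds with $r=1$ and $\tau=B/(\beta g)$, and Theorem 4.2 applies. $\square$

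If $\pi$ is bounded and compactly supported, as in Craiu et al. (2009), then $q_\gamma\ge\epsilon>0$ on the support and $P_\gamma(x,\cdot)\ge\epsilon\pi/\sup\pi$. Theorem 4.1 then also gives $\limsup_nD_n/K=O(\sqrt{\log K/K})$, from every start and under every shared rule.

## 6 Conclusions and Further Work

Sharing a kernel among many chains limits the harm that adaptation can do. Under our assumptions, one analysis of the kernel family covers every tuning rule. The number of chains required is the mixing time multiplied by the VC dimension, up to logarithmic factors. Unlike diminishing adaptation, this protection leaves a bias at fixed $K$, and Theorem 4.3 shows that the bias can occur. For multimodal targets, inference within modes requires only the local mixing time. Protecting the mode weights can require a number of chains proportional to the time between mode switches.

Three questions remain open. We do not know whether the cubed logarithm in Theorem 4.2 can be reduced to the single logarithm of Theorem 4.1. We have not shown that the factor $d^3$ in Corollary 5.1 is necessary, and smooth targets may need fewer chains than the worst case. Finally, the domination in (C2) generally excludes Langevin proposals with unbounded drift, which we cover only when the tuning parameter takes finitely many values.
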